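# Sharp Rate Conditions for Efficient Estimation of General Treatment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Linton, Motegi and Zhang estimate the causal effect of a general treatment, under a general loss function, with maximum entropy weights that satisfy $K$ balancing equations. They prove semiparametric efficiency when $\zeta^2K^4=o(N)$, where $\zeta$ bounds the sieve basis, and when the approximation error of the weights is $o(N^{-1/2})$. This paper finds the rate conditions that the same estimator really needs. The growth condition becomes $\zeta^2K=o(N^{3/2}\log N)$, together with $\zeta\log N=O(\sqrt N)$, and undersmoothing is replaced by a product condition. When $\zeta^2\asymp K$, the admissible number of equations rises from $o(N^{1/5})$ to $o(N^{3/4}\sqrt{\log N})$. This threshold is exact for general sieves, including the logarithm: beyond it a single weight can destroy root-$N$ consistency, even in a randomized experiment without approximation error. The product condition is exact as well. Both results follow from a theory for a class of convex calibration distances $D$, in which the threshold is determined by the growth of $D$ at $\sqrt N$.

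## 1. Introduction

Weights that balance covariates exactly are widely used to remove selection bias (see Deville and Särndal (1992) and Hainmueller (2012)). Balancing a fixed set of functions leaves bias from the functions that were omitted, so efficient estimation calls for a set that grows with the sample. How fast it may grow determines both how the method can be used and how much smoothness it requires.

For a binary treatment, Hirano, Imbens and Ridder (2003) prove the efficiency of sieve weighting, and Chan, Yam and Zhang (2016) prove it for calibration weights. Wang and Zubizarreta (2020) and Fan et al. (2023) weaken the smoothness requirements. Ai, Linton, Motegi and Zhang (2018, published in 2021; hereafter ALMZ) cover discrete, continuous and mixed treatments and nonsmooth losses. We follow the numbering of the 2018 version. Its Theorem 5.17 establishes efficiency of entropy weighting under

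$$\zeta^2K^4/N\to0\qquad\text{and}\qquad \sqrt N K^{-\alpha}\to0, \tag{1.1}$$

where $K^{-\alpha}$ is the approximation error for the logarithm of the true weights. The proof passes through a uniform bound of order $\zeta\sqrt{K/N}$ on the estimated weight function. An argument of this kind cannot go beyond $\zeta^2K=o(N)$, which is $K=o(\sqrt N)$ for splines.

Later work on the general treatment model has changed the estimator. Wu et al. (2025) combine neural networks, an outcome regression and cross-fitting to obtain a product rate condition. Zhang, Liu and Zhang (2026) use higher-order influence functions. Both papers list the lack of rate double robustness as a drawback of the ALMZ estimator. We know of no earlier result that determines how many equations this estimator can afford, or how large its approximation errors can be.

This paper answers both questions. Let $a_N$ and $b_N$ be the sieve approximation errors for the weights and for the outcome regression, and put $\delta_N=a_N+\zeta\sqrt K/N$. Provided $\zeta\log N=O(\sqrt N)$, we show that the unmodified estimator is efficient when

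$$\delta_N^2=o\big(N^{-1/2}\log N\big)\qquad\text{and}\qquad \delta_Nb_N=o\big(N^{-1/2}\big), \tag{1.2}$$

and we construct examples showing that neither "$o$" can be replaced by "$O$". The second condition controls bias. It contains the own-observation bias studied by Newey and Robins (2018) and Cattaneo, Jansson and Ma (2019).

The first condition controls variance, and the mechanism is as follows. After the first-order correction of the true weights, the balancing program still has to absorb an error whose cost is of order $N\delta_N^2$. It can spend this entire amount on one observation. A weight $M$ costs $M\log M$ in entropy, and it changes the asymptotic variance once $M\asymp\sqrt N$. We prove the corresponding statement for a class of calibration distances. In particular, efficiency does not depend on the invariance property of the exponential function that ALMZ single out in their Remark 2.

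For Hölder smoothness $s$ in dimension $d$, the requirement falls from $s/d>5/2$ under (1.1) to $s/d>1/3$. Generic first-order debiased estimators need $s/d>1/2$. Higher-order estimators can go lower, to the limit $1/4$ in the case of the average effect (Robins et al. (2009), Liu et al. (2017)), and we do not improve on that limit. Our subject is the exact range of validity of the weighting estimator, which uses no outcome model, sample splitting or bias correction.

Section 2 describes the model and Section 3 the estimator. Section 4 proves efficiency, Section 5 shows that the conditions are sharp, Section 6 treats the average outcome, and Section 7 concludes. The proofs are in the Appendix.

## 2. Basic framework and notation

We observe $N$ independent copies of $(T,X,Y)$, where $T$ is the treatment, $X$ is the vector of covariates and $Y=Y^*(T)$. Given a convex loss $L$ and an effect function $g(t;\beta)$, the parameter $\beta_0\in\Theta\subset\mathbb R^p$ minimizes $\int \mathbb E[L(Y^*(t)-g(t;\beta))]\,dF_T(t)$.

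**Assumption 2.1.** For each $t$, $Y^*(t)$ and $T$ are conditionally independent given $X$.

Let $P$ be the law of $Z=(T,X)$ and let $Q=F_T\otimes F_X$. The stabilized weight is $\pi_0=dQ/dP$. Under Assumption 2.1, $\beta_0$ minimizes $\mathbb E[\pi_0(Z)L(Y-g(T;\beta))]$.

For a function $f(t,x)$, write $\|f\|_2$ for its $L^2(Q)$ norm and $\|f\|_\infty$ for its supremum norm, and set

$$f_T(t)=\int f(t,x)\,dF_X(x),\qquad f_X(x)=\int f(t,x)\,dF_T(t),\qquad Q_Nf=\frac1{N^2}\sum_{i,j}f(T_i,X_j).$$

The symbol $P_N$ denotes the sample average, of functions and of vectors indexed by $i$, and $\|f\|_N^2=P_Nf^2$. Define

$$\varphi_\beta=L'(Y-g(T;\beta))\nabla_\beta g(T;\beta),\qquad \mu_0(Z)=\mathbb E[\varphi_{\beta_0}\mid Z],\qquad H_0=-\nabla_\beta\mathbb E[\pi_0\varphi_\beta]\big|_{\beta=\beta_0}.$$

By Theorem 3.1 of ALMZ, the efficient influence function is $H_0^{-1}\psi$, with

$$\psi=\pi_0(Z)\{\varphi_{\beta_0}-\mu_0(Z)\}+\mu_{0,T}(T)+\mu_{0,X}(X).$$

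Its covariance matrix is the efficiency bound $V_{\rm eff}$.

## 3. Efficient estimation

Let $\mathcal V=\mathcal V_N$ be a linear space of functions of $(t,x)$. The weights $\hat\pi=(\hat\pi_1,\dots,\hat\pi_N)$ solve

$$\min_{\pi_i\ge0}\ \sum_{i=1}^ND(\pi_i)\qquad\text{subject to}\qquad P_N[\pi f]=Q_Nf\quad\text{for all }f\in\mathcal V, \tag{3.1}$$

and the estimator is

$$\hat\beta=\arg\min_{\beta\in\Theta}\sum_{i=1}^N\hat\pi_iL(Y_i-g(T_i;\beta)).$$

The ALMZ estimator corresponds to $D(\pi)=\pi\log\pi$, with $\mathcal V$ spanned by the products of a basis in $t$ and a basis in $x$. We do not require the product structure.

**Assumption 3.1.** $D$ is three times continuously differentiable on $(0,\infty)$, and $D''$ is positive and nonincreasing. We set $D(0)=D(0+)$, which may be $+\infty$.

The cost of raising a weight from $1$ to $1+x$ is measured by

$$\Gamma(x)=D(1+x)-D(1)-D'(1)x=x^2\int_0^1(1-s)D''(1+sx)\,ds .$$

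Convexity and Assumption 3.1 give, for $x\ge0$ and $0\le t\le1$,

$$t^2\Gamma(x)\le\Gamma(tx)\le t\,\Gamma(x),\qquad \Gamma(x)\ge\Gamma(1)\min(x,x^2). \tag{3.2}$$

For the entropy, $\Gamma(x)\sim x\log x$ as $x\to\infty$.

## 4. Large sample properties

We begin with the weights. The following conditions are used.

**Assumption 4.1.** $\eta_1\le\pi_0\le\eta_2$ for constants $0<\eta_1\le\eta_2<\infty$.

**Assumption 4.2.** $\dim\mathcal V\le K\le\zeta^2$, there is a constant $C$ with $\|f\|_\infty\le C\zeta\|f\|_2$ for all $f\in\mathcal V$, and $\zeta\log N=O(\sqrt N)$.

**Assumption 4.3.** There are $f_N\in\mathcal V$ and $a_N\to0$ such that $\|f_N-D'(\pi_0)\|_\infty\to0$ and $\|f_N-D'(\pi_0)\|_2=O(a_N)$.

Assumption 4.1 is the overlap condition of ALMZ. In Assumption 4.2, $\zeta$ is their $\zeta(K)$ up to a constant, so that $\zeta^2\asymp K$ for splines and wavelets under the usual density bounds. Nothing else is assumed about the basis. In particular, it need not be local, and its projection need not be bounded in the supremum norm. Assumption 4.3 needs a rate in $L^2$ only.

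Define

$$\delta_N=a_N+\frac{\zeta\sqrt K}{N},\qquad M_N=\Gamma^{-1}(1+N\delta_N^2).$$

**Theorem 4.4.** *Under Assumptions 3.1 and 4.1–4.3, problem (3.1) has a unique solution with probability tending to one, and*

$$\max_i\hat\pi_i=O_p(M_N),\qquad \|\hat\pi-\pi_0\|_N=O_p\Big(\frac{\sqrt K+M_N}{\sqrt N}\Big),\qquad P_N|\hat\pi-\pi_0|=o_p(1).$$

*Moreover, for any nonrandom sequence of bounded functions $\rho=\rho_N$,*

$$P_N[\hat\pi\rho]-Q_N\rho=O_p\big\{(N^{-1/2}+\delta_N)\|\rho\|_2+\delta_N^2\|\rho\|_\infty\big\}. \tag{4.1}$$

The proof is in Appendices A.1–A.3. We construct bounded feasible weights $w$ for which $D'(w)$ lies within $O_p(\delta_N)$ of $\mathcal V$, and we compare $\hat\pi$ with $w$ in the primal problem. The dual solution is never expanded.

The estimator of the causal effect requires three more conditions. Let $\Omega_r=\sup_{\|\beta-\beta_0\|\le r}\|\varphi_\beta-\varphi_{\beta_0}\|$.

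**Assumption 4.5.**

1. $\Theta$ is compact, and the unique minimizer $\beta_0$ is interior. The loss $L(Y-g(T;\beta))$ is continuous in $\beta$ and has a square integrable envelope.
2. $\mathbb E[\pi_0\varphi_\beta]$ vanishes and is differentiable at $\beta_0$, and $H_0$ is nonsingular.
3. The class $\{\pi_0\varphi_\beta:\beta\in\Theta\}$ is Donsker and is $L^2$-continuous at $\beta_0$.
4. $P_N[\hat\pi\varphi_{\hat\beta}]=o_p(N^{-1/2})$.

**Assumption 4.6.** For some constants $r_0>0$ and $C$, almost surely $\mathbb E[\|\varphi_{\beta_0}\|^2+\Omega_{r_0}^2\mid Z]\le C$, and $\mathbb E[\Omega_r\mid Z]\le Cr$ for $r\le r_0$.

**Assumption 4.7.** There are $\mu_N\in\mathcal V^p$ and $b_N\to0$ such that $\|\mu_0-\mu_N\|_2+\delta_N\|\mu_0-\mu_N\|_\infty=O(b_N)$.

Assumption 4.5 collects the regularity conditions of ALMZ, who obtain part 3 from Andrews (1994). Assumption 4.6 is an addition: it bounds conditionally some moments that they bound unconditionally. Suppose that $g$ and its first two derivatives in $\beta$ are bounded. Then Assumption 4.6 holds for the squared and asymmetric squared losses if $\mathbb E[Y^2\mid Z]$ is bounded, and for the quantile loss if $Y$ has a bounded conditional density. In Assumption 4.7, $b_N$ can always be taken to be the uniform approximation error of $\mu_0$, when that error tends to zero.

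**Theorem 4.8.** *Suppose that Assumptions 2.1, 3.1, 4.1–4.3 and 4.5–4.7 hold, and that*

$$N\delta_N^2=o\big(\Gamma(\sqrt N)\big), \tag{4.2}$$

$$\sqrt N\,\delta_Nb_N\to0. \tag{4.3}$$

*Then $\sqrt N(\hat\beta-\beta_0)=\sqrt N\,H_0^{-1}P_N\psi+o_p(1)$, and hence $\sqrt N(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,V_{\rm eff})$.*

The proof is in Appendix A.4. For the entropy, (4.2) and (4.3) are the conditions in (1.2).

**Remarks.**

1. The rate conditions of ALMZ imply ours. Under (1.1), $K$ grows polynomially, so $\zeta\log N=o(\sqrt N)$, and also $\sqrt N\delta_N\to0$. Whenever $\sqrt N\delta_N=O(1)$, Assumption 4.7 and conditions (4.2)–(4.3) follow from $\|\mu_0-\mu_N\|_2\to0$ alone. Indeed, in that case $\delta_N\|\mu_0-\mu_N\|_\infty=O(\zeta/\sqrt N)$.

2. By (3.2), condition (4.2) is equivalent to $M_N=o(\sqrt N)$. The largest weight is then $o_p(\sqrt N)$. This verifies Assumption 4.5.4 for the quantile loss with a linear $g$ and a continuous outcome, since at most $p$ residuals vanish.

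3. For the family of Cressie and Read (1984), $D''(\pi)=\pi^{\lambda-2}$, and sieves with $\zeta^2\asymp K$, the restrictions that (4.2) and Assumption 4.2 place on $K$ are as follows.

| Distance | Order of $\Gamma(x)$ | Admissible $K$ |
|---|---|---|
| $\lambda<1$ | $x$ | $o(N^{3/4})$ |
| $\lambda=1$ (entropy) | $x\log x$ | $o(N^{3/4}\sqrt{\log N})$ |
| $1<\lambda<2$ | $x^\lambda$ | $o(N^{1/2+\lambda/4})$ |
| $\lambda=2$ (least squares) | $x^2$ | $O(N/\log^2N)$ |

**Corollary 4.9.** *Let Assumptions 2.1, 4.1, 4.5 and 4.6 hold. Suppose that the sieves of dimension $K$ have $\zeta^2\asymp K$ and approximate $D'(\pi_0)$ and $\mu_0$ uniformly at rates $K^{-\alpha}$ and $K^{-\tilde\alpha}$, with $\alpha,\tilde\alpha>0$.*

1. *Entropy weights with $K\asymp N^{3/4}$ are efficient whenever $\alpha\ge1/3$ and $\tilde\alpha>1/3$.*
2. *Least squares weights are efficient for a suitable $K$ whenever $\alpha+2\tilde\alpha>1$.*

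*Proof.* In the first case, $\delta_N\asymp N^{-1/4}$ and $b_N=o(N^{-1/4})$. In the second case, take $K\asymp N^\kappa$ with $\kappa<1$, $\kappa(\alpha+\tilde\alpha)>1/2$ and $\kappa(1-\tilde\alpha)<1/2$. Such a $\kappa$ exists when $\alpha+2\tilde\alpha>1$. ∎

The choice of $K$ in the first case does not depend on the smoothness. By comparison, (1.1) requires $\alpha>5/2$. The result of Wang and Zubizarreta (2020) for a binary treatment requires $\alpha>1$ and $\tilde\alpha>1/2$.

## 5. Sharpness of the rate conditions

We now show that neither (4.2) nor (4.3) can be relaxed.

**Theorem 5.1.** *Let $D$ satisfy Assumption 3.1 and $2D''(1)+D'''(1)>0$. Let $K,\zeta,a_N,b_N$ be any sequences with $12\le K\le\zeta^2$, $\zeta\log N=O(\sqrt N)$, $a_N\to0$ and $b_N\to0$. Suppose that one of the following holds:*

*(a) $\liminf N\delta_N^2/\Gamma(\sqrt N)>0$ and $N\delta_N=O(\zeta M_N)$;*

*(b) $\liminf\sqrt N\,\delta_Nb_N>0$.*

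*Then there are a fixed distribution with a binary treatment, and product sieves containing the constants, such that Assumptions 2.1, 4.1–4.3 and 4.5–4.7 hold for the squared loss, but $\sqrt N(\hat\beta-\beta_0)$ does not converge in distribution to $\mathcal N(0,V_{\rm eff})$.*

*In case (a), $\mu_0=0$, and for some $c>0$ the largest weight exceeds $cM_N$ with probability bounded away from zero. If $N\delta_N^2/\Gamma(\sqrt N)\to\infty$, then $\hat\beta$ is not root-$N$ consistent. If $a_N=0$, the treatment can be taken independent of $X$.*

The proof is in Appendix A.5. The condition on $D$ holds for the entropy and for every Cressie–Read distance with $0<\lambda\le2$. It excludes empirical likelihood, whose leading bias vanishes (compare Newey and Smith (2004)), and we make no sharpness claim for that distance.

For the entropy, the second requirement in (a) reads $\log N=O(\zeta\delta_N)$. When $a_N=0$, it follows from the first for every $D$, because $N\delta_N=\zeta\sqrt K$ and $M_N\ge c\sqrt N$. Passing to a subsequence where needed, we obtain a characterization.

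**Corollary 5.2.** *Let $D$ be as in Theorem 5.1, let $K\le\zeta^2=O(N/\log^2N)$, and let $a_N=b_N=0$. The estimator is efficient for all distributions and sieves that satisfy Assumptions 2.1, 4.1–4.3 and 4.5–4.7 if and only if*

$$\zeta^2K=o\big(N\,\Gamma(\sqrt N)\big).$$

*For the ALMZ estimator this condition is $\zeta^2K=o(N^{3/2}\log N)$.*

**Remarks.**

1. The exponent $1/3$ in Corollary 4.9 cannot be lowered for general sieves. If $\zeta^2=K\to\infty$ and $a_N=b_N=K^{-\alpha}$ with $\alpha\le1/3$, then
$$\sqrt N\delta_Nb_N\ge\sqrt NK^{-2/3}+K^{2/3}/\sqrt N\ge2.$$
Thus case (b) applies to every admissible choice of $K$.

2. The bound $\zeta^2=O(N/\log^2N)$ is within one logarithm of what is needed for weights to exist. Let $X$ be uniform and let $T$ be an independent fair coin. In each arm, balance the indicators of $\lfloor N^{1/4}\rfloor$ disjoint intervals of length $(\log N)/(4N)$ and the constant. Then $\zeta^2\asymp N/\log N$. Each interval contains controls but no treated unit with probability $(1+o(1))N^{-1/8}$. By Chebyshev's inequality some interval does so with probability tending to one, and (3.1) is then infeasible.

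## 6. Some extensions

The same conditions improve Theorem 7.2 of ALMZ on the average outcome $\theta_0=\int\mathbb E[Y^*(t)]\,dF_T(t)$.

**Theorem 6.1.** *Let Assumptions 2.1, 3.1 and 4.1–4.3 hold, and let $\mathbb E[Y^2\mid Z]$ be bounded. Suppose that Assumption 4.7, (4.2) and (4.3) hold with $\mu_0=\mathbb E[Y\mid Z]$. Then*

$$P_N[\hat\pi Y]-\theta_0=P_N\big[\pi_0(Y-\mu_0)+\mu_{0,T}+\mu_{0,X}-2\theta_0\big]+o_p(N^{-1/2}).$$

The summand is the efficient influence function of $\theta_0$. See Appendix A.4 for the proof.

## 7. Conclusions

Entropy weighting in the general treatment model remains efficient with far more balancing equations, and far less smoothness, than was previously known. Two quantities set its limits. One is a product of errors, which governs the bias. The other is the price that the calibration distance assigns to a weight of size $\sqrt N$, which governs the variance.

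Our necessity results concern the class of all sieves with given $K$, $\zeta$ and approximation errors. A particular basis may tolerate more equations. Its exact threshold, and the remaining logarithm in Assumption 4.2, are left open.

## Appendix

Throughout, $\lesssim$ hides constants that do not depend on $N$, "w.h.p." means with probability tending to one, and a subscript $i$ denotes evaluation at $Z_i$.

### A.1 Preliminaries

Let $\omega=1/D''(\pi_0)$ and let $\nu$ be the finite measure $\omega\,dP$. The $L^2$ norms under $P$, $Q$ and $\nu$ are equivalent. We write $\|\cdot\|_\nu$ for the last of them. Let $v(z)$ be an $L^2(\nu)$-orthonormal basis of $\mathcal V$, so that $\|v(z)\|\lesssim\zeta$ and $\mathbb E\|v(Z)\|^2\lesssim K$. Put

$$\ell=\log N,\qquad \epsilon=\zeta\sqrt{\ell/N}\to0,\qquad \sigma=\zeta\sqrt K/N,\qquad \|W\|_{(r)}=(\mathbb E|W|^r)^{1/r}.$$

We use Rosenthal's inequality with the constants of Pinelis (1994, Theorem 4.1). Since $N^{1/\ell}$ is bounded, it gives, for $n\le N$ independent copies of $W$,

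$$\Big\|\frac1N\sum_{i\le n}(W_i-\mathbb EW_i)\Big\|_{(\ell)}\lesssim\sqrt{\frac\ell N}\,\|W\|_{(2)}+\frac\ell N\|W\|_{(\ell)}. \tag{A.1}$$

If $k(Z_1,Z_2)$ has mean zero given either argument, then

$$\mathbb E\Big\|\frac1{N^2}\sum_{i\ne j}k(Z_i,Z_j)\Big\|^2\le\frac2{N^2}\,\mathbb E\|k(Z_1,Z_2)\|^2. \tag{A.2}$$

For $f\in L^2(Q)$, let $f^\circ=f-f_T-f_X+Qf$. Apply (A.2) to the terms $f^\circ(T_i,X_j)$ with $i\ne j$, and Assumption 4.1 to the diagonal terms. This gives

$$Q_Nf=P_N[f_T+f_X]-Qf+Q_Nf^\circ,\qquad \mathbb E(Q_Nf^\circ)^2\lesssim\|f\|_2^2/N^2. \tag{A.3}$$

**Lemma A.1.** *Let $G$ be a random element of $\mathcal V$ with $\sup_z\|G(z)\|_{(\ell)}\le t$. There is a random function $\tilde G$ such that $\nu[\tilde Gf]=\nu[Gf]$ for all $f\in\mathcal V$, $\|\tilde G\|_\nu\le2\|G\|_\nu$, and $\mathbb E\|\tilde G\|_\infty\lesssim t$.*

*Proof.* Let $G_1=G\,1\{|G|>3t\}$. Then $\mathbb E\|G_1\|_\nu^2\lesssim(3t)^{2-\ell}t^\ell\lesssim t^2/N$. Let $\Pi$ be the $L^2(\nu)$ projection onto $\mathcal V$, and take $\tilde G=G-G_1+\Pi G_1$. The first two claims are immediate. The third follows from $\|\tilde G\|_\infty\le3t+C\zeta\|G_1\|_\nu$ and $\zeta\lesssim\sqrt N$. ∎

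### A.2 Construction of feasible weights

The next lemma represents a population functional by weights on the sample. Deriving quadrature weights from a sampled $L^1$ inequality is a known device: see Mhaskar, Narcowich and Ward (2001) and, for random nodes, Neumayer, Schäfer and Ullrich (2026). The contraction step goes back to Talagrand (1990). We use the Huber function in place of the absolute value, because we need to control two norms at once.

**Lemma A.2.** *There is $C_N=O_p(1)$ such that, w.h.p., for every bounded function $G$ there is $e\in\mathbb R^N$ with $P_N[\omega ef]=\nu[Gf]$ for all $f\in\mathcal V$ and*

$$\max_i|e_i|+\sqrt{N/K}\,\|e\|_N\le C_N\big(\|G\|_\infty+\sqrt{N/K}\,\|G\|_\nu\big).$$

*Proof.* Let $\mathcal H(y)=y^2/2$ for $|y|\le1$ and $\mathcal H(y)=|y|-1/2$ otherwise. Fix $R\ge1$, and put $r=R\sqrt{K/N}$ and $\mathcal F=\{f\in\mathcal V:\nu[\mathcal H(f)]\le r^2\}$. This set is compact and convex, with $0$ in its interior. Splitting the integral according to whether $|f|\le1$ shows that

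$$|\nu[Gf]|\le\sqrt2\,r\|G\|_\nu+2r^2\|G\|_\infty,\qquad f\in\mathcal F. \tag{A.4}$$

Let $s_i$ be independent random signs. Since $\mathcal H$ is 1-Lipschitz and $\mathcal H(0)=0$, symmetrization and the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12) yield

$$\mathbb E\sup_{\mathcal F}\big|\nu[\mathcal H(f)]-P_N[\omega\mathcal H(f)]\big|\lesssim\mathbb E\sup_{\mathcal F}|P_N[s\omega f]|=\mathbb E\sup_{\mathcal F}|\nu[G_sf]|,$$

where $G_s=v^\top P_N[s\omega v]$. We have $\mathbb E\|G_s\|_\nu^2\lesssim K/N$. By (A.1), $\sup_z\|G_s(z)\|_{(\ell)}\lesssim\epsilon+\epsilon^2\lesssim\epsilon$. Lemma A.1 and (A.4) therefore bound the last display by a constant times $r^2(1/R+\epsilon)$. So, with probability at least $1-C(1/R+\epsilon)$,

$$P_N[\omega\mathcal H(f)]\ge r^2/2\quad\text{on the boundary of }\mathcal F.$$

Work on this event. Given $G\neq0$, put $t=4\sqrt2\|G\|_\nu/r+8\|G\|_\infty$. By (A.4), $|\nu[Gf]|/t\le r^2/4$ on $\mathcal F$. The function $f\mapsto P_N[\omega\mathcal H(f)]-\nu[Gf]/t$ is thus zero at the origin and positive on the boundary, so it has an interior minimizer $f^*$.

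The first-order condition says that $e_i=t\mathcal H'(f^*(Z_i))$ represents $G$ as required. Clearly $|e_i|\le t$. Since $(\mathcal H')^2\le2\mathcal H$ and the minimum is nonpositive,

$$P_N[\omega e^2]\le2t^2P_N[\omega\mathcal H(f^*)]\le t^2r^2/2.$$

The inequality of the lemma holds with a constant of order $R$. As $R$ is arbitrary, the smallest such constant is $O_p(1)$. ∎

Define

$$\xi_i=v_T(T_i)+v_X(X_i)-Qv-\pi_{0,i}v_i,\qquad \bar\xi=P_N\xi,\qquad h_i=\frac1N\sum_{j\ne i}v_i^\top\xi_j .$$

Then $\mathbb E\xi_i=0$ and $\|\xi_i\|\lesssim\zeta$. By Jensen's inequality, $\mathbb E(c^\top\xi_i)^2\lesssim\|c\|^2$ for every vector $c$.

**Lemma A.3.** *W.h.p. there are weights $w_i=\pi_{0,i}+\omega_i(h_i+e_i)$ that satisfy the constraints in (3.1), with*

$$\max_i|w_i-\pi_{0,i}|=o_p(1),\qquad \|h\|_N=O_p(\sqrt{K/N}),\qquad \|e\|_N=O_p(\sigma).$$

*Moreover, there is $f^\dagger\in\mathcal V$ such that $d_i=f^\dagger(Z_i)-D'(w_i)$ satisfies $\max_i|d_i|=o_p(1)$ and $\|d\|_N=O_p(\delta_N)$.*

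*Proof. Step 1: the first-order correction.* By (A.1), for every $I\subset\{1,\dots,N\}$,

$$\sup_z\Big\|\frac1N\sum_{j\in I}v(z)^\top\xi_j\Big\|_{(\ell)}\lesssim\epsilon. \tag{A.5}$$

Conditioning on $Z_i$ gives $\|h_i\|_{(\ell)}\lesssim\epsilon$, and hence $\max_i|h_i|=O_p(\epsilon)$. The same conditioning gives

$$\mathbb Eh_i^2\lesssim K/N,\qquad \mathbb Eh_i^4\lesssim(N^{-2}+\zeta^2N^{-3})\,\mathbb E\|v_i\|^4\lesssim\sigma^2. \tag{A.6}$$

*Step 2: the remaining imbalance.* Let $A_i=\mathrm{Id}-\omega_iv_iv_i^\top$, which has mean zero, and let $U=N^{-2}\sum_{i\ne j}A_i\xi_j$. By (A.3), $Q_Nv-P_N[\pi_0v]=\bar\xi+Q_Nv^\circ$. Also $P_N[\omega hv]=(1-1/N)\bar\xi-U$. Therefore

$$Q_Nv-P_N[(\pi_0+\omega h)v]=Q_Nv^\circ+\bar\xi/N+U. \tag{A.7}$$

The first two terms have norm $O_p(\sqrt K/N)$. Since $\mathbb E[A_i^2]$ has operator norm $O(\zeta^2)$, (A.2) gives $\mathbb E\|U\|^2\lesssim\sigma^2$.

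We claim that $\sup_z\|v(z)^\top U\|_{(\ell)}\lesssim\epsilon^2$. We use the standard decoupling by a random partition. If $I$ is a uniformly random subset of the indices, then $U=4\mathbb E_IU_I$, where $U_I=N^{-2}\sum_{i\in I,j\notin I}A_i\xi_j$. It is therefore enough to treat $U_I$ for a fixed $I$.

Put $G_I=N^{-1}\sum_{j\notin I}v^\top\xi_j$ and $k_z=v(z)^\top v$. Given the observations outside $I$, the variable $-v(z)^\top U_I$ is $N^{-1}$ times the centered sum of $\omega_ik_z(Z_i)G_I(Z_i)$ over $i\in I$. By (A.1), its conditional $\ell$-th moment norm is at most a constant times

$$\sqrt{\ell/N}\,\big(P[k_z^2G_I^2]\big)^{1/2}+(\ell/N)\,\zeta^2\big(P|G_I|^\ell\big)^{1/\ell}.$$

Now take the $\ell$-th moment norm over the remaining observations. By Minkowski's integral inequality, (A.5) and $Pk_z^2\lesssim\zeta^2$, the result is $O(\epsilon^2+\epsilon^3)$. This proves the claim.

*Step 3: exact balance.* Let $G$ be the sum of $v^\top(Q_Nv^\circ+\bar\xi/N)$ and the function that Lemma A.1 associates with $v^\top U$. Then $\nu[Gv]$ equals the right side of (A.7), $\|G\|_\nu=O_p(\sigma)$, and

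$$\|G\|_\infty=O_p(\sigma+\epsilon^2)=O_p(\zeta/\sqrt N).$$

The last equality uses $\zeta\log N=O(\sqrt N)$. Lemma A.2 now provides $e$ with $\max_i|e_i|=O_p(\zeta/\sqrt N)$ and $\|e\|_N=O_p(\sigma)$, such that $P_N[wv]=Q_Nv$. The weights are uniformly close to $\pi_0$, so they are positive w.h.p.

*Step 4: distance from the sieve.* Take $f^\dagger=f_N+v^\top\bar\xi$. Since $\omega D''(\pi_0)=1$, Taylor's theorem gives

$$d_i=\{f_N-D'(\pi_0)\}(Z_i)+v_i^\top\xi_i/N-e_i+O(h_i^2+e_i^2).$$

Each term is $o_p(1)$ uniformly in $i$. The first has empirical norm $O_p(a_N)$. The others have empirical norm $O_p(\sigma)$, by $\mathbb E(v_i^\top\xi_i)^2\lesssim\zeta^2K$, Step 3 and (A.6). ∎

### A.3 Proof of Theorem 4.4

Put $\bar\eta=2\eta_2\ge2$. For $0<w\le\bar\eta$, $\pi\ge0$ and $x=|\pi-w|$, the monotonicity of $D''$ gives

$$D(\pi)-D(w)-D'(w)(\pi-w)\ge\tilde\Gamma(x):=\int_0^x(x-s)D''(\bar\eta+s)\,ds.$$

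We have $\Gamma'(x)\le\tilde\Gamma'(x)+D''(1)\min(x,\bar\eta)$ and $\tilde\Gamma'(x)\ge D''(2\bar\eta)\min(x,\bar\eta)$. Hence $\tilde\Gamma\ge c\,\Gamma$ for some $c>0$. By (3.2), if $|d|$ is below a small constant, then $|d|x\le c\Gamma(x)/2+Cd^2$ for all $x\ge0$.

Let $w$ be given by Lemma A.3. Every feasible $\pi$ satisfies $P_N[(\pi-w)f^\dagger]=0$. Thus w.h.p., for all feasible $\pi$,

$$P_N[D(\pi)-D(w)]\ge c\,P_N\Gamma(|\pi-w|)-P_N[d(\pi-w)]\ge\frac c2P_N\Gamma(|\pi-w|)-C\|d\|_N^2.$$

The objective is therefore coercive on the feasible set. It is also lower semicontinuous and strictly convex, so it has a unique minimizer $\hat\pi$. At $\hat\pi$ the left side is nonpositive. With $x_i=|\hat\pi_i-w_i|$, we conclude that

$$P_N\Gamma(x)=O_p(\delta_N^2),\qquad\text{and so}\qquad P_N[x^21\{x\le1\}]+P_N[x1\{x>1\}]=O_p(\delta_N^2). \tag{A.8}$$

Suppose that $\sum_i\Gamma(x_i)\le R\,\Gamma(M_N)$ for some $R\ge1$. By (A.8), this has probability arbitrarily close to one when $R$ is large. By (3.2), $R\Gamma(M_N)\le\Gamma(RM_N)$, so $x_i\le RM_N$ for all $i$. Since $x^2/\Gamma(x)$ is nondecreasing,

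$$\sum_ix_i^2\le\frac{(RM_N)^2}{\Gamma(RM_N)}\sum_i\Gamma(x_i)\le R^2M_N^2.$$

Also $P_Nx=O_p(\delta_N)$ by (A.8). Together with Lemma A.3, these bounds prove the first three claims.

For (4.1), write

$$P_N[\hat\pi\rho]-Q_N\rho=(P_N[\pi_0\rho]-Q_N\rho)+P_N[\omega h\rho]+P_N[\omega e\rho]+P_N[(\hat\pi-w)\rho].$$

The first term is $O_p(\|\rho\|_2/\sqrt N)$ by (A.3). For the second, let $c=\nu[\rho v]$, so that $\|c\|\lesssim\|\rho\|_2$ by Bessel's inequality. Then

$$P_N[\omega h\rho]=(1-1/N)\,c^\top\bar\xi+\frac1{N^2}\sum_{i\ne j}(\omega_i\rho_iv_i-c)^\top\xi_j .$$

By (A.2), this is $O_p\{(N^{-1/2}+\zeta/N)\|\rho\|_2\}=O_p(\|\rho\|_2/\sqrt N)$. The third term is $O_p(\sigma\|\rho\|_2)$ by the Cauchy–Schwarz inequality. Splitting the fourth at $x_i=1$ and using (A.8) bounds it by $O_p(\delta_N\|\rho\|_2+\delta_N^2\|\rho\|_\infty)$. ∎

### A.4 Proofs of Theorems 4.8 and 6.1

*Step 1: consistency.* By (4.2) and Theorem 4.4, $\|\hat\pi-\pi_0\|_N=o_p(1)$. By the Cauchy–Schwarz inequality, replacing $\hat\pi$ with $\pi_0$ changes the averaged sample criterion by $o_p(1)$, uniformly in $\beta$. The uniform law of large numbers and Assumption 4.5.1 give $\hat\beta\to\beta_0$ in probability.

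*Step 2: the score at $\beta_0$.* Let $\rho=\mu_0-\mu_N$. Since $\mu_N$ is balanced exactly,

$$P_N[\hat\pi\varphi_{\beta_0}]=P_N[\pi_0(\varphi_{\beta_0}-\mu_0)]+Q_N\mu_0+P_N[(\hat\pi-\pi_0)(\varphi_{\beta_0}-\mu_0)]+(P_N[\hat\pi\rho]-Q_N\rho).$$

By (A.3) and $Q\mu_0=0$, the first two terms add up to $P_N\psi+O_p(1/N)$. The weights depend only on $\mathbf Z=(Z_1,\dots,Z_N)$. Given $\mathbf Z$, the third term thus has mean zero and variance $O(\|\hat\pi-\pi_0\|_N^2/N)$. By (4.1), the last term is $O_p\{(N^{-1/2}+\delta_N)b_N\}$. Hence (4.3) gives

$$P_N[\hat\pi\varphi_{\beta_0}]=P_N\psi+o_p(N^{-1/2}).$$

The same decomposition, with $Y$ in place of $\varphi_{\beta_0}$ and with $Q\mu_0=\theta_0$, proves Theorem 6.1.

*Step 3: equicontinuity.* For the integers $j\ge0$ with $r_j=2^j/\sqrt N\le r_0$, let $J_j=P_N[|\hat\pi-\pi_0|\,\Omega_{r_j}]/r_j$. Assumption 4.6 gives

$$\mathbb E[J_j\mid\mathbf Z]\lesssim\|\hat\pi-\pi_0\|_N,\qquad \mathrm{Var}(J_j\mid\mathbf Z)\lesssim4^{-j}\|\hat\pi-\pi_0\|_N^2 .$$

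The standard deviations are summable, so $\mathbb E[\max_jJ_j\mid\mathbf Z]\lesssim\|\hat\pi-\pi_0\|_N=o_p(1)$. Choosing the smallest $r_j\ge\|\hat\beta-\beta_0\|$, we obtain

$$P_N[(\hat\pi-\pi_0)(\varphi_{\hat\beta}-\varphi_{\beta_0})]=o_p\big(N^{-1/2}+\|\hat\beta-\beta_0\|\big).$$

By Assumptions 4.5.2 and 4.5.3, $P_N[\pi_0(\varphi_{\hat\beta}-\varphi_{\beta_0})]$ equals $-H_0(\hat\beta-\beta_0)$ up to an error of the same order. Assumption 4.5.4 and Step 2 then yield

$$H_0(\hat\beta-\beta_0)=P_N\psi+o_p\big(N^{-1/2}+\|\hat\beta-\beta_0\|\big).$$

Since $H_0$ is nonsingular, $\hat\beta-\beta_0=O_p(N^{-1/2})$, and the theorem follows. ∎

### A.5 Proof of Theorem 5.1

In both cases $N\delta_N^2\to\infty$. Our sieves contain the constants, so we may normalize $D(1)=D'(1)=0$ and $D''(1)=1$. Then $c_D=-D'''(1)/2$ lies in $[0,1)$.

*Step 1: the distribution.* Let $X$ be uniform on $[0,1)$. On the four consecutive quarters of this interval, let $\Pr(T=1\mid X)$ equal $1/2$, $1/2$, $1/4$ and $3/4$. Then $\pi_0(1,X)$ equals $1$, $1$, $2$ and $2/3$, respectively. If $a_N=0$, one may instead take $\Pr(T=1\mid X)\equiv1/2$, with no change in the argument.

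Let $Y^*(t)=\gamma(X)+\varepsilon$, with $\varepsilon$ an independent standard normal variable. Here $\gamma=0$ in case (a), and $\gamma$ is the indicator of the second quarter in case (b). Let $L(y)=y^2/2$, and let the two coordinates of $\beta$ be the mean potential outcomes. Denote the treated coordinate by $\beta^{(1)}$.

*Step 2: the sieve.* Put $k=\lfloor K/2\rfloor-5$. If $a_N\le\sigma$, set $q=K/(8\zeta^2)$ and $a=0$. Otherwise set $q=1/8$ and $a=a_N$. Define

$$\chi=a+\frac{(1-c_D)k}{Nq},\qquad \Xi=\chi Nq,\qquad c_0=\frac1{400D''(1/2)},\qquad x_0=c_0\Xi .$$

For either choice of $(q,a)$ we have $\chi\to0$, $\chi\sqrt q\asymp\delta_N$, $k/q\lesssim\zeta^2$ and $Nq/k\gtrsim\log^2N$. It follows that

$$\sqrt{Nq}+\sqrt k=o(\Xi),\qquad k\lesssim\Xi. \tag{A.9}$$

Let $A=[0,q)$. Let $C_0=[q,q+1/N)$ in case (a), and omit $C_0$ in case (b). Let $C_1$ be the rest of the first quarter, and let $C_2,C_3,C_4$ be the other quarters. Divide $A$ into $k$ equal cells. Let $u_j$ equal $1$ on the left half of cell $j$, $-1$ on its right half, and $0$ elsewhere. Define

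$$\mathcal S=\mathrm{span}\{u_1,\dots,u_k,\ 1_{C_l}+\kappa_l1_A\ \text{ for all }l\},\qquad \mathcal V=\mathrm{span}\{1-t,\,t\}\otimes\mathcal S .$$

The coefficients are chosen as follows.

- In both cases, $\kappa_3=-a/D'(2)$ and $\kappa_4=0$.
- In case (a), $\kappa_2=0$ and $\kappa_0=\tau/x_0$, where $\Gamma(\tau)=c_0\chi x_0$.
- In case (b), $\kappa_2=b_N/\sqrt q$.
- Finally, $\kappa_1$ is determined by $\sum_l\kappa_l=1$, so that $1\in\mathcal S$.

By (3.2), $\tau\asymp M_N$ and $\kappa_0\lesssim\chi$. For large $N$, $|\kappa_l|\sqrt q\le1$ for all $l$.

We check the assumptions. Clearly $\dim\mathcal V\le K$. The $u_j$ are orthogonal to the other generators of $\mathcal S$, and on their span $\|f\|_\infty\le\sqrt{k/q}\,\|f\|_2$. A function in the span of the other generators takes values $f_l$ on $C_l$ and $f_A=\sum_l\kappa_lf_l$ on $A$. Here $|f_A|\le\|f\|_2/\sqrt q$ and $|f_l|\lesssim\|f\|_2$ for $l\ge1$. In case (a) it follows that

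$$|f_0|\lesssim\frac{\|f\|_2}{\kappa_0\sqrt q}\asymp\frac{N\delta_N}{M_N}\|f\|_2\lesssim\zeta\|f\|_2 .$$

This verifies Assumption 4.2.

The element of $\mathcal V$ that agrees with $D'(\pi_0)$ on every $C_l$, and has no $u_j$ component, has error $O(a)$ on $A$. This verifies Assumption 4.3. In case (a), $\mu_0=0$. In case (b), $\gamma+\kappa_21_A\in\mathcal S$ and $\kappa_2(\sqrt q+\delta_N)\lesssim b_N$. This verifies Assumption 4.7.

The other assumptions are immediate. In particular, Theorem 4.4 gives $\max_i\hat\pi_i=o_p(N)$ and $P_N|\hat\pi-\pi_0|=o_p(1)$. So the weighted means of $Y$ in the two arms are consistent, and they coincide with $\hat\beta$ w.h.p.

*Step 3: the balancing equations.* Let $\bar T=P_NT$. The program separates across the arms, and the constraints for the treated are $P_N[T\pi f]=\bar T\,P_Nf$ for $f\in\mathcal S$.

Let $n_A$ and $n_A'$ count the treated units and all units in $A$. Define $n_l,n_l'$ for $C_l$ in the same way. Let $W$ be the total treated weight in $A$, and let

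$$x=\bar Tn_A'-W$$

be its deficit. In case (a), we work in Steps 3–5 on the event $\mathcal E=\{n_0=n_0'=1\}$, whose probability has a positive limit.

Lemma A.3 provides a strictly positive feasible point. Hence there is $\hat f\in\mathcal S$ such that $\hat f(X_i)$ is a subgradient of $D$ at $\hat\pi_i$ for every treated unit, where $D=+\infty$ on the negative axis. The treated weights are therefore constant on each $C_l$. Balancing $1_{C_l}+\kappa_l1_A$ shows that their common value is

$$\theta_l(x)=(\bar Tn_l'+\kappa_lx)/n_l .$$

Write $\hat f=\hat f_A+\sum_j\hat y_ju_j$ on $A$, where $\hat f_A=\sum_l\kappa_l\hat f_l$ and $\hat f_l$ is the value of $\hat f$ on $C_l$.

Suppose that $x\le x_0$. Monotonicity of subgradients gives $\kappa_l\hat f_l\le\kappa_lD'(\theta_l(x_0))$, whatever the sign of $\kappa_l$. For $l\ge1$, w.h.p. $n_l\ge N/20$ and

$$\theta_l(x_0)=\pi_0(1,C_l)+O_p(N^{-1/2})+\kappa_lx_0/n_l\in[1/2,3].$$

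Moreover, $|\kappa_l|N^{-1/2}=o(\chi)$, $\kappa_l^2x_0/n_l\le20c_0\chi$, and $\sum_{l\ge1}\kappa_lD'(\pi_0(1,C_l))=-a$. For $l=0$, concavity of $\Gamma'$ gives

$$\kappa_0D'(\theta_0(x_0))\le\tau\Gamma'(\tau)/x_0\le2\Gamma(\tau)/x_0=2c_0\chi .$$

Adding these bounds, we find that w.h.p.

$$x\le x_0\quad\Longrightarrow\quad\hat f_A\le-a+\{80D''(1/2)+2\}c_0\chi+o_p(\chi)\le-a+\chi/4. \tag{A.10}$$

*Step 4: balancing within cells loses mass.* Let $s=\chi/2-a$, and let $\Psi$ be the inverse of $D'$ near zero. We construct treated weights $\tilde\pi_i=\Psi(s+y_ju_j(X_i))$ in cell $j$ that balance $u_j$.

Let $m_j$ and $m_j'$ count the treated units and all units in cell $j$. Put $S_j=\sum_iT_iu_j(X_i)$, $S_j'=\sum_iu_j(X_i)$ and $R_j=(|S_j|+|S_j'|)/m_j$. Given the treatments and the cell memberships, the values $u_j(X_i)$ are independent random signs. Since $Nq/k\gtrsim\log^2N$, the Chernoff and Hoeffding bounds give $m_j'/m_j\to2$ and $R_j\to0$ in probability, uniformly in $j$. Also $\sum_jm_jR_j^2=O_p(k)$.

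Let $\Psi_\pm(y)=\{\Psi(s+y)\pm\Psi(s-y)\}/2$. The balancing equation and the total weight of cell $j$ are

$$m_j\Psi_-(y_j)+S_j\Psi_+(y_j)=\bar TS_j',\qquad \tilde W_j=m_j\Psi_+(y_j)+S_j\Psi_-(y_j).$$

As $(s,y)\to0$, we have $\Psi_-(y)=y(1+o(1))$ and $\Psi_+(y)=\Psi(s)+y^2(c_D+o(1))$. By the intermediate value theorem, w.h.p. each equation has a root with $|y_j|\le2R_j$. With $\Delta_j=\bar TS_j'-S_j$, uniformly in $j$,

$$y_j=\Delta_j/m_j+o_p(1)R_j,\qquad \tilde W_j=m_j\Psi(s)+\frac{c_D\Delta_j^2+S_j\Delta_j}{m_j}+o_p(1)\,m_jR_j^2 .$$

The conditional means of $\Delta_j^2$ and $S_j\Delta_j$ are $(1-\bar T)^2m_j+\bar T^2(m_j'-m_j)$ and $-(1-\bar T)m_j$. The middle terms above are thus conditionally independent, with bounded variances and with means $-(1-c_D)/2+o_p(1)$.

Both $n_A$ and $\bar Tn_A'$ equal $Nq/2+O_p(\sqrt{Nq})$, and $\Psi(s)=1+s+o(\chi)$. With $\tilde W=\sum_j\tilde W_j$, (A.9) gives

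$$\bar Tn_A'-\tilde W=-\frac{sNq}2+\frac{(1-c_D)k}2+o_p(\Xi)=\frac\Xi4+o_p(\Xi). \tag{A.11}$$

*Step 5: the deficit is large.* Both $\hat\pi$ and $\tilde\pi$ balance every $u_j$. Monotonicity of subgradients therefore gives

$$0\le\sum_{i:\,T_i=1,\,X_i\in A}\{\hat f(X_i)-D'(\tilde\pi_i)\}(\hat\pi_i-\tilde\pi_i)=(\hat f_A-s)(W-\tilde W).$$

If $x\le x_0$, then $\hat f_A<s$ by (A.10), and so $W\le\tilde W$. By (A.11), this forces $x\ge\Xi/4+o_p(\Xi)>x_0$, a contradiction. Hence $x>x_0$ outside an event of vanishing probability.

*Step 6: the limit distribution.* Given $\mathbf Z$, the weighted mean in the treated arm is normal. After centering at $\beta_0^{(1)}$ and scaling by $\sqrt N$, its mean and variance are

$$B_N=\sqrt N\big(P_N[T\hat\pi\gamma]/\bar T-\mathbb E\gamma\big),\qquad s_N^2=P_N[T\hat\pi^2]/\bar T^2 .$$

In case (a), $B_N=0$, and the efficient variance of this coordinate is $V=4\,\mathbb E[T\pi_0^2]$. On $\mathcal E$, the unit in $C_0$ has weight $\bar T+\kappa_0x>\tau\asymp M_N$. Since $P_N|\hat\pi-\pi_0|=o_p(1)$ and $\pi_0\le2$, we have $P_N[T\min(\hat\pi,3)^2]\to\mathbb E[T\pi_0^2]$ in probability. Therefore, w.h.p.,

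$$s_N^2\ge V+o_p(1)+1_{\mathcal E}\,(\tau^2-9)/N .$$

By (a) and (3.2), $\liminf\tau^2/N>0$. So $\limsup\Pr(\sqrt N|\hat\beta^{(1)}-\beta^{(1)}_0|\le1)$ is strictly below its value under $\mathcal N(0,V)$. If $N\delta_N^2/\Gamma(\sqrt N)\to\infty$, then $\tau^2/N\to\infty$, and the scaled error is not tight.

In case (b), balancing $\gamma+\kappa_21_A$ gives

$$B_N=\sqrt N(P_N\gamma-\mathbb E\gamma)+\frac{\kappa_2x}{\sqrt N\,\bar T}.$$

Since $\kappa_2x_0/\sqrt N\asymp\sqrt N\delta_Nb_N$, the last term exceeds a constant $c>0$ w.h.p. Suppose that $B_N+s_N\varepsilon$ converged in distribution to a centered normal law, where $\varepsilon$ is an independent standard normal variable. The same would hold for $B_N-s_N\varepsilon$, so $(B_N,s_N)$ would be tight.

Along a subsequence, $(B_N,s_N,\sqrt N(P_N\gamma-\mathbb E\gamma))$ would then converge in distribution to some $(B,s_\infty,G)$, with $G$ centered normal and $B\ge G+c$. But $B$ is the average of the two centered normal variables $B\pm s_\infty\varepsilon$, so $\mathbb EB=0$. This contradiction completes the proof. ∎
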